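# Nesterov-Todd versus Helmberg-Kojima-Monteiro Search Directions on Semi-definite Linear Complementarity Problems: Lower Bounds on Local Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the Nesterov-Todd (NT) and Helmberg-Kojima-Monteiro (HKM) search directions in an infeasible predictor-corrector algorithm for monotone semi-definite linear complementarity problems with a strictly complementary solution. On a $2\times2$ feasibility problem with explicit initial iterates, the HKM version finds an exact solution in two iterations, while the NT version with the longest predictor step converges only linearly. On a class of problems that includes computing a simple smallest eigenvalue, the HKM version takes $\mathcal O((\ln\ln(1/\epsilon))^2)$ iterations from every initial iterate. The NT version, with the longest step and a small neighborhood, takes $\Omega(\ln(1/\epsilon))$ iterations from an open set of initial iterates. Finally, when the solution is unique, the NT version is superlinearly convergent for all initial iterates and all permitted steplengths if and only if one of the two solution matrices is zero.

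## 1 Introduction

Semi-definite linear complementarity problems (SDLCPs) [3] generalize the optimality conditions of semi-definite programs (SDPs). An interior point algorithm for them must choose how to symmetrize the complementarity equation. The usual choices lead to the HKM direction [1, 3, 7] and the NT direction [9]. With either direction, superlinear convergence has been difficult to establish, even under strict complementarity.

Kojima, Shida and Shindoh [2] illustrated the difficulty with an SDP, and obtained superlinear convergence under nondegeneracy by forcing iterates to approach the central path tangentially. Luo, Sturm and Zhang [5] used shrinking neighborhoods with the NT direction. For a fixed neighborhood and the HKM direction, Potra and Sheng [10, 11] gave sufficient conditions on the iterates. Sim [13] treated SDLCPs and gave a condition on the initial iterate for linear semi-definite feasibility problems (LSDFPs). Later results concern a homogeneous model [15], or higher order steps along other paths [6].

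Our starting point is [14], where Sim proves NT analogues of the HKM results and concludes that the NT direction is as good as the HKM direction in both polynomial complexity and local convergence. That comparison rests on sufficient conditions, and leaves open whether the two directions behave alike on a given problem. The closest earlier separation we know of is due to Muramatsu and Vanderbei [8]. It concerns global convergence of affine scaling without centering, and it favors the NT direction.

We show in this paper that the NT direction can be much slower locally, and we determine, for uniquely solvable problems, when its superlinear convergence can be guaranteed. Strict complementarity is assumed throughout. Theorem 1 gives an LSDFP on which the HKM version terminates exactly, while the NT version with the longest step is only linearly convergent, for all neighborhood sizes allowed in [14]. Theorem 2 bounds the number of HKM iterations by $\mathcal O((\ln\ln(1/\epsilon))^2)$ under a condition on the problem alone. Theorem 3 treats the NT version with the longest step in a small neighborhood, when both solution matrices are nonzero. It covers the problems of Theorem 2 whose solution $X^*$ is unique, and all uniquely solvable SDPs with a solution matrix of rank one. On these, every infinite run is either quadratically or only linearly convergent, and the latter occurs from an open set of initial iterates. Theorem 4 shows that, for some permitted steplengths, linear convergence occurs on every uniquely solvable SDLCP with both solution matrices nonzero. We claim no lower bound for the shortest permitted steplength.

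### 1.1 Facts, Notations and Terminology

We write $S^n$, $S^n_+$ and $S^n_{++}$ for the symmetric, positive semi-definite and positive definite matrices of order $n$, and $\tilde n:=n(n+1)/2$. We set
$$U\bullet V:=\mathrm{Tr}(U^TV),\quad \mathrm{sym}(U):=\tfrac12(U+U^T),\quad U\circ V:=\tfrac12(UV+VU),\quad [U,V]:=UV-VU.$$
The norm $\|\cdot\|$ is the Frobenius norm, extended to tuples in the Euclidean way. A subspace of pairs $(U,V)$ is *monotone* if $U\bullet V\ge0$ on it. On such a subspace, $\|U\|^2+\|V\|^2\le\|U+V\|^2$. For $X,Y\in S^n_{++}$, let
$$\pi(X,Y):=\|Y^{1/2}XY^{1/2}-I\|.$$

**Fact 1** ([3]) *Let $\mathcal G\subset S^n\times S^n$ be a translate of a monotone subspace of dimension $\tilde n$, and suppose it contains a positive definite pair. Then it contains exactly one positive definite pair with $XY=I$, called its center.*

From now on, constants in $\mathcal O(\cdot)$ and the positive constants $c,c'$ depend only on $n$. Constants in $\mathcal O_*(\cdot)$ may also depend on the problem, on the neighborhood sizes, and on the set $\mathcal R$ fixed in Section 4.

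## 2 A Predictor-Corrector Interior Point Algorithm with Two Search Directions

Given linear maps $\mathcal A,\mathcal B:S^n\to\Re^{\tilde n}$ and $q\in\Re^{\tilde n}$, the SDLCP is
$$XY=0,\qquad \mathcal A(X)+\mathcal B(Y)=q,\qquad X,Y\in S^n_+.\tag{1}$$
Let $\mathcal M:=\{(U,V)\ ;\ \mathcal A(U)+\mathcal B(V)=0\}$. As in Section 4 of [14], we always assume the following.

**Assumption 1** *(a) $\mathcal M$ is monotone. (b) The map $(X,Y)\mapsto\mathcal A(X)+\mathcal B(Y)$ is onto. (c) There is a solution $(X^*,Y^*)$ of (1) with $X^*+Y^*\in S^n_{++}$.*

For the SDP that minimizes $C\bullet X$ subject to $A_i\bullet X=b_i$, $i=1,\dots,m$, and $X\in S^n_+$, we have $\mathcal M=\mathcal L\times\mathcal L^\perp$, where $\mathcal L^\perp$ is the span of the $A_i$. The case $C=0$ is an LSDFP.

For an initial iterate $(X_0,Y_0)$, put $\tau_0:=X_0\bullet Y_0/n$ and $r:=(\mathcal A(X_0)+\mathcal B(Y_0)-q)/\tau_0$. Define
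$$\mathcal F(\tau):=\{(X,Y)\ ;\ \mathcal A(X)+\mathcal B(Y)=q+\tau r\},$$
$$\mathcal N(\beta,\tau):=\{(X,Y)\in S^n_{++}\times S^n_{++}\ ;\ \pi(X,Y/\tau)\le\beta\}.$$
A search direction at $(X,Y)$ is specified by a matrix $P$ and a positive definite operator $\mathcal E$ on $S^n$:

- **NT:** $P=W^{-1/2}$ and $\mathcal E(V)=WVW$, where $W\in S^n_{++}$ satisfies $WYW=X$.
- **HKM:** $P=Y^{1/2}$ and $\mathcal E(V)=\mathrm{sym}(XVY^{-1})$. This is called the dual HKM direction in [14].

The *Newton point* at $(X,Y)$ with target $\tau\ge0$ is the solution $(U,V)$ of
$$U+\mathcal E(V)=X+\tau Y^{-1},\qquad (U,V)\in\mathcal F(\tau).\tag{2}$$
It exists and is unique by Assumptions 1(a),(b). System (2) is the usual symmetrized Newton system, written for the endpoint of a full step; see [17].

**Algorithm 1** ([11, 13, 14]) *Let $\epsilon>0$, and let $\beta_1,\beta_2$ satisfy*
$$0<\gamma\beta_2^2\le\beta_1<\beta_2<\tfrac12,\tag{3}$$
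*where $\gamma=1/(2(1-\beta_2))$ for NT and $\gamma=1/(2(1-\beta_2)^2)$ for HKM. Let $(X_0,Y_0)\in\mathcal N(\beta_1,\tau_0)$. Repeat the following for $k=0,1,\dots$*

*(a1) Stop if $\max\{X_k\bullet Y_k,\tau_k\|r\|\}\le\epsilon$.*

*(a2) (Predictor Step) Let $(X_k+\Delta X,Y_k+\Delta Y)$ be the Newton point at $(X_k,Y_k)$ with target $0$, and put $\delta_k:=\|\mathrm{sym}(P\Delta X\Delta YP^{-1})\|/\tau_k$. Let $\alpha_{k,1}$ be the positive root of*
$$\alpha^2\delta_k=(\beta_2-\beta_1)(1-\alpha).\tag{4}$$
*Let $\alpha_{k,2}$ be the supremum of those $\tilde\alpha<1$ for which $(X_k+\alpha\Delta X,Y_k+\alpha\Delta Y)\in\mathcal N(\beta_2,(1-\alpha)\tau_k)$ for all $\alpha\in[0,\tilde\alpha]$. Take a step of any length $\hat\alpha_k\in[\alpha_{k,1},\alpha_{k,2}]$ to reach $(\hat X_k,\hat Y_k)$. If $\hat\alpha_k=1$, stop with an exact solution.*

*(a3) (Corrector Step) Put $\tau_{k+1}:=(1-\hat\alpha_k)\tau_k$, and let $(X_{k+1},Y_{k+1})$ be the Newton point at $(\hat X_k,\hat Y_k)$ with target $\tau_{k+1}$.*

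The *longest step* is $\hat\alpha_k=\alpha_{k,2}$. A *run* is a sequence generated with the test (a1) omitted. It is known that the algorithm is well defined, that $(X_k,Y_k)\in\mathcal F(\tau_k)\cap\mathcal N(\beta_1,\tau_k)$, and that $\tau_k\to0$ on every infinite run. See [14, Propositions 4-6 and Theorem 1] for NT, and [11, 13] for HKM. In particular, $X_k\bullet Y_k$ is within a factor $2$ of $n\tau_k$.

Let $\rho_k:=\tau_{k+1}/\tau_k$. Convergence is *superlinear* if $\rho_k\to0$, *quadratic* if $\rho_k=\mathcal O_*(\tau_k)$, and *only linear* if $\inf_k\rho_k>0$. By (4),
$$\rho_k\le\delta_k/(\beta_2-\beta_1).\tag{5}$$

The algorithm is invariant under the congruences $(X,Y)\mapsto(GXG^T,G^{-T}YG^{-1})$, and under multiplication of $Y$ and $\tau$ by the same positive number. We may therefore assume that $X^*=\mathrm{Diag}(X^*_{11},0)$ and $Y^*=\mathrm{Diag}(0,Y^*_{22})$, with positive definite blocks of orders $n_1$ and $n_2=n-n_1$. All matrices are partitioned accordingly. A pair $z=(X,Y)$ has *large*, *off-diagonal* and *small* parts
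$$z_L:=\mathrm{Diag}(X_{11},Y_{22}),\qquad z_O:=(X_{12},Y_{12}),\qquad z_S:=\mathrm{Diag}(Y_{11},X_{22}),$$
and we also write $z=(z_L,z_O,z_S)$.

With $t=\sqrt\tau$, the *rescaled* pair at level $\tau$ is $(z_L,z_O/t,z_S/t^2)$. Rescaling is a composition of the two invariances, and it turns the level $\tau$ into $1$. Let $z$ be an iterate and $p$ its Newton point with target $0$, both rescaled at level $\tau$. A step of length $\alpha=1-\rho$ gives, after rescaling at level $\rho\tau$,
$$\hat z_L=\rho z_L+\alpha p_L,\qquad \hat z_O=\frac{\rho z_O+\alpha p_O}{\sqrt\rho},\qquad \hat z_S=z_S+\frac\alpha\rho\,p_S.\tag{6}$$
We write $z_k$ for the rescaled $k^{th}$ iterate, and $t_k:=\sqrt{\tau_k}$.

## 3 A Separating Linear Semi-definite Feasibility Problem

Consider the LSDFP of finding $X\in S^2_+$ with $X_{11}=1$ and $X_{22}=0$. As an SDLCP, its linear constraints are
$$X_{11}=1,\qquad X_{22}=0,\qquad Y_{12}=0.\tag{7}$$
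Assumption 1 holds with $X^*=\mathrm{Diag}(1,0)$ and $Y^*=\mathrm{Diag}(0,1)$.

**Theorem 1** *Let $\beta_1,\beta_2$ satisfy (3) for the NT direction. Apply Algorithm 1 to (7) with*
$$X_0=\begin{pmatrix}1&\theta\\ \theta&1\end{pmatrix},\qquad Y_0=I,\qquad 0<\sqrt2\,|\theta|\le\beta_1.$$

*(a) With the HKM direction, every run ends with an exact solution in its second iteration.*

*(b) With the NT direction and the longest step, the run is infinite, and $\rho_k\ge c(\beta_2-\beta_1)^6$ for all $k\ge1$.*

*Proof:* Rescaled points of $\mathcal F(\tau)$ have the form
$$X=\begin{pmatrix}1&e\\ e&1\end{pmatrix},\qquad Y=\mathrm{Diag}(y_1,y_2),\qquad \pi^2=(y_1-1)^2+(y_2-1)^2+2y_1y_2e^2.$$
If $\pi\le1/2$, then $y_1,y_2\in[1/2,3/2]$ and $e^2\le1/2$. The function $\pi$ is Lipschitz on this box. A Newton point $(U,V)$ with target $0$ has $U_{11}=1$, $U_{22}=0$ and $V$ diagonal.

(a) When $Y=I$, system (2) with target $0$ is solved by $U_{12}=e/2$ and $V=\mathrm{Diag}(0,1)$. For $e=\theta$, the matrix $U$ is indefinite, so $\hat\alpha_0<1$. By (6), the rescaled $\hat Y$ is $I$, and the corrector then returns $(I,I)$. At this point $\Delta X\Delta Y=0$, so $\alpha_{1,1}=1$.

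(b) Put $\chi=\sqrt{1-e^2}$, $\bar y=\sqrt{y_1y_2}$ and $\lambda=\sqrt{y_2/y_1}$. The Cayley-Hamilton theorem applied to $XY$ shows that $W$ is a positive multiple of
$$X+\chi\bar yY^{-1}=\begin{pmatrix}w_1&e\\ e&w_2\end{pmatrix},\qquad w_1=1+\chi\lambda,\quad w_2=1+\chi/\lambda.$$
Here $w_1,w_2\in[1,3]$ and $w_1w_2+e^2=w_1+w_2$. Multiplying out, we find that $Z=WDW$ satisfies, for every diagonal $D$,
$$Z_{12}=e\,\frac{w_2Z_{11}+w_1Z_{22}}{w_1+w_2},\qquad y_1Z_{11}+y_2Z_{22}=\mathrm{Tr}(D).\tag{8}$$
The second identity is $Z\bullet Y=D\bullet X$.

Suppose an iterate has $e\ne0$ and $y_1+y_2=2$, as the initial one does. In the predictor step, $Z=WVW=X-U$ has $Z_{11}=0$ and $Z_{22}=1$. Hence $w_1^2V_{11}+e^2V_{22}=0$, and (8) gives
$$U_{12}=\kappa e,\qquad V_{11}=-\nu e^2,\qquad V_{22}=y_2+\nu e^2,$$
where $\kappa=w_2/(w_1+w_2)\in[1/4,3/4]$ and $\nu=y_2/(w_1^2-e^2)\in[1/18,3]$. With $s:=\alpha|e|/\sqrt\rho$, (6) becomes
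$$\hat e=\frac{(\rho+\alpha\kappa)e}{\sqrt\rho},\qquad \hat y_2=y_2+\alpha\nu e^2,\qquad \hat y_1+\hat y_2=2-\nu s^2.\tag{9}$$

Thus $1>|\hat e|\ge|e|/(4\sqrt\rho)\ge s/4$, and every permitted step has $\rho\ge e^2/16$. The longest step therefore ends where $\pi=\beta_2$. By (9), $|\hat e-e|\le2s$, $|\hat y_2-y_2|\le3s$ and $|\hat y_1-y_1|\le3s+3s^2$. Since $\pi$ increases by at least $\beta_2-\beta_1$, we obtain $s\ge c'(\beta_2-\beta_1)$.

Now evaluate $W,\chi,\bar y,\lambda$ at the predicted point, and mark the corrected point by $+$. The matrix $Z=WY^+W=\hat X+\hat Y^{-1}-X^+$ has $Z_{ii}=1/\hat y_i$ and $Z_{12}=\hat e-e^+$. With $\ell=\lambda+1/\lambda$, (8) gives
$$y_1^++y_2^+=2,\qquad e^+=\hat e\left(1-\frac1{\bar y}\cdot\frac{\ell+2\chi}{2+\chi\ell}\right).$$
The last fraction is at least $1$, because $(\ell-2)(1-\chi)\ge0$. Also, $\bar y\le1-\nu s^2/2$ by (9). Consequently
$$|e^+|\ge|\hat e|(1-\bar y)\ge s^3/144.$$
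The argument therefore applies again to the new iterate, and the next ratio is at least $(e^+)^2/16\ge c(\beta_2-\beta_1)^6$. $\square$

The theorem covers the values $\beta_1=0.3$ and $\beta_2=0.45$ used in [14]. In its proof, the NT predictor turns an off-diagonal error into a diagonal one, and the corrector turns it back. The HKM predictor creates no diagonal error. We now study both effects on general problems.

## 4 Local Convergence Study using the HKM Search Direction

We first describe the rescaled problem as $t\to0$. This part applies to both directions, and uses the block elimination of [4, 12, 14, 16].

The vectors $(\mathcal A(X)+\mathcal B(Y)-q)/\tau$, with $X,Y\in S^n_{++}$ and $\tau>0$, form an open set. Fix a compact subset $\mathcal R$ with nonempty interior, and suppose $r\in\mathcal R$. Any given initial iterate is covered by some such $\mathcal R$.

Row operations bring the equations of $\mathcal F(\sigma t^2)$, rescaled at level $t^2$, to the form
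$$\begin{aligned}N_{11}z_L+tN_{12}z_O+t^2N_{13}z_S&=q^{(1)}+\sigma t^2r^{(1)},\\ N_{22}z_O+tN_{23}z_S&=\sigma t\,r^{(2)},\\ N_{33}z_S&=\sigma r^{(3)},\end{aligned}\tag{10}$$
where each $N_{ii}$ has full row rank. The vector $q$ is absent from the last two lines because $(X^*,Y^*)$ has only a large part. For any real $t$, let $\mathcal G(t)$ be the solution set of (10) with $\sigma=1$. Let $\mathcal K_L,\mathcal K_O,\mathcal K_S$ be the kernels of $N_{11},N_{22},N_{33}$.

**Proposition 1** *(a) $\mathcal K_L$ and $\mathcal K_S$ are orthogonal complements in the space of symmetric block diagonal matrices, and $\mathcal K_O$ is monotone of dimension $n_1n_2$.*

*(b) The solution of (1) is unique if and only if $\mathcal K_L=\{0\}$. Its component $X^*$ is unique if and only if every element of $\mathcal K_L$ has zero $(1,1)$ block.*

*Proof:* System (10) has full row rank for every $t$, so its kernel is continuous in $t$. The kernel is monotone for $t\ne0$, and hence for $t=0$, where it equals $\mathcal K_L\oplus\mathcal K_O\oplus\mathcal K_S$. Since $X\bullet Y=z_L\bullet z_S+2X_{12}\bullet Y_{12}$, it follows that $\mathcal K_L\perp\mathcal K_S$ and that $\mathcal K_O$ is monotone. The map $(e,f)\mapsto e+f$ is then injective on $\mathcal K_O$, so $\dim\mathcal K_O\le n_1n_2$. The three dimensions add up to $\tilde n$, which gives (a).

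By monotonicity, any solution satisfies $X\bullet Y^*+X^*\bullet Y\le0$. The solutions are therefore exactly the pairs $(z_L,0,0)$ with $z_L\in z^*_L+\mathcal K_L$ positive semi-definite. Since $z_L^*$ is positive definite, (b) follows. $\square$

The set $\mathcal G(0)$ contains a positive definite pair: combine $z^*_L$ with the rescaled small part of a positive definite pair in some $\mathcal F(\tau)$. It is also invariant under $z_O\mapsto-z_O$, so its center is block diagonal. After a block diagonal congruence, **we assume that this center is $\mathbf I:=(I,I)$**. By Claim 1 in the appendix, the center is continuous in $r$, so the congruence and its inverse are bounded on $\mathcal R$.

Let $\mathcal P(z,t)$ and $\mathcal C(z,t)$ solve $U+\mathcal E(V)=X+\sigma Y^{-1}$ together with (10), for $\sigma=0$ and $\sigma=1$ respectively. These are the rescaled predictor and corrector Newton points. They are analytic for positive definite $z$ and real $t$.

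Conjugation by $J:=\mathrm{Diag}(I,-I)$ gives a *parity* property: the large and small parts of $\mathcal P$ and $\mathcal C$ are even functions of $(z_O,t)$, and their off-diagonal parts are odd.

**Proposition 2** *Let $t\ge0$ be small, let $z=(X,Y)\in\mathcal G(t)$ satisfy $\pi(z)\le\beta\le1/2$, and put $\omega:=\|z_O\|+t$.*

*(a) $\|X-I\|$ and $\|Y-I\|$ are at most $\beta/(1-\beta)+\mathcal O_*(t)$, and the eigenvalues of $X$ and $Y$ lie in $[1/3,3]$.*

*(b) There is $z'\in\mathcal G(0)$ with $z'-z=(\mathcal O_*(t\omega),\mathcal O_*(t),0)$ such that*
$$\mathcal P(z,t)-\mathcal P(z',0)=(\mathcal O_*(t\omega),\mathcal O_*(t),\mathcal O_*(t\omega)),\qquad \mathcal C(z,t)-\mathcal C(z',0)=\mathcal O_*(t).$$

*(c) $\mathcal P(z,t)=(z_L,0,0)+(\mathcal O_*(\omega^2),\mathcal O_*(\omega),\mathcal O_*(\omega^2))$.*

*Proof:* The set $\mathcal G(t)$ contains a point $\mathbf I+\mathcal O_*(t)$. Claim 1 applied to this point shows that the center of $\mathcal G(t)$ is $\mathbf I+\mathcal O_*(t)$. Claim 1 applied to $z$ then gives (a).

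The point $z'$ exists by (10), since $N_{11}$ and $N_{22}$ are onto. The maps $\mathcal P$ and $\mathcal C$ have bounded derivatives on the compact set in question. By parity, the derivatives of $\mathcal P_L$ and $\mathcal P_S$ with respect to $(z_O,t)$ are $\mathcal O_*(\omega)$. This proves (b).

Substitution shows that $\mathcal P((z'_L,0,z'_S),0)=(z'_L,0,0)$. Parity and (b) now give (c). $\square$

By (c), the rescaled predictor direction is $\Delta X=-\mathrm{Diag}(0,X_{22})+\mathcal O_*(\omega)$, $\Delta Y=-\mathrm{Diag}(Y_{11},0)+\mathcal O_*(\omega)$. Thus (5) yields
$$\rho_k=\mathcal O_*(\|(z_k)_O\|+t_k).\tag{11}$$

The next assumption is used only where it is stated.

**Assumption 2** *If $(U,V)\in\mathcal M$, $U_{22}=0$ and $V_{11}=0$, then $V_{12}=0$.*

For an SDP, it says that a combination of the $A_i$ with zero $(1,1)$ block also has zero $(1,2)$ block. By (10) and Proposition 1, it is equivalent to $\mathcal K_O=\Re^{n_1\times n_2}\times\{0\}$.

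**Theorem 2** *Suppose Assumption 2 holds. For every initial iterate and every permitted choice of steplengths, Algorithm 1 with the HKM direction stops within $\mathcal O_*((\ln\ln(1/\epsilon))^2)$ iterations as $\epsilon\to0$.*

*Proof:* We first work at $t=0$. If $z=(X,Y)\in\mathcal G(0)$, then $Y$ is block diagonal. Since $\mathcal E(\mathrm{Diag}(0,Y_{22}))=\mathrm{sym}(X\,\mathrm{Diag}(0,I))$, substitution gives
$$\mathcal P(z,0)=(z_L,\tfrac12z_O,0).$$
Let $z^d:=(z_L,0,z_S)$, which also lies in $\mathcal G(0)$. Taking block diagonal parts shows that $\pi(z^d)\le\pi(z)$ and $\mathcal C(z,0)^d=\mathcal C(z^d,0)$. Moreover, if $\mathcal C(z,0)=(X^+,Y^+)$, then $X^+_{12}$ is the $(1,2)$ block of $-\mathrm{sym}(X(Y^+-Y)Y^{-1})$. When $\pi(z^d)\le\beta_2$, Claim 2 in the appendix, applied to $z^d$, therefore gives
$$\pi(\mathcal C(z,0)^d)\le\gamma\,\pi(z^d)^2,\qquad \mathcal C(z,0)_O=\mathcal O(\pi(z^d)).$$

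Now consider an infinite run, and put $u_j:=\gamma\,\pi(z_j^d)$. For large $j$, Proposition 2(b) gives $\pi(z_j^d)\le\beta_1+\mathcal O_*(t_j)$, so $u_j\le\lambda:=\gamma\beta_2<1$. If $\rho_j\ge\sqrt{t_j}$, then by (6) the predictor changes $z_j^d$ by only $\mathcal O_*(\sqrt{t_j})$. In that case,
$$u_{j+1}\le u_j^2+\mathcal O_*(\sqrt{t_j}),\qquad \rho_{j+1}=\mathcal O_*(u_j+\sqrt{t_j}),\tag{12}$$
where the second estimate uses (11). Since $u_j^2\le\sqrt\lambda\,u_j^{3/2}$, the first estimate implies $u_{j+1}\le\max\{u_j^{3/2},K\sqrt{t_j}\}$ for a constant $K$.

Fix a large $k$, and let $l=\mathcal O_*(\ln\ln(1/\tau_k))$ be the least integer with $\lambda^{(3/2)^l}\le\sqrt{t_k}$. Either $\rho_j<\sqrt{t_k}$ for some $j\in[k,k+l]$, or (12) holds throughout this range. In the second case, $u_{k+l}=\mathcal O_*(\sqrt{t_k})$, and so $\rho_{k+l+1}=\mathcal O_*(\sqrt{t_k})$. In both cases,
$$\tau_{k+l+2}=\mathcal O_*(\tau_k^{5/4})\le\tau_k^{6/5}.$$
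The test (a1) is passed after $\mathcal O_*(\ln\ln(1/\epsilon))$ such blocks, each of length $\mathcal O_*(\ln\ln(1/\epsilon))$. $\square$

## 5 Lower Bounds using the NT Search Direction

In this section, the direction is NT. For a pair $(e,f)$ of $n_1\times n_2$ matrices, define
$$h(e,f):=\tfrac12\mathrm{Diag}(ef^T+fe^T,\ e^Tf+f^Te),$$
$$\Phi(e,f):=-\tfrac12(ee^Te+ff^Tf)+\tfrac18(fe^Te-ee^Tf+ff^Te-ef^Tf).\tag{13}$$

**Definition 1** *A point $z\in\mathcal G(t)$ is $\eta$-regular if there is $v\in\mathcal K_O$ with $\|v\|\le3\eta$ such that*
$$\|z_L-I\|\le\eta^{5/2},\qquad \|z_O\|\le\eta^{3/2},\qquad \|z_S-I-h(v)\|\le\eta^{5/2}.$$

The following lemma describes how one iteration acts on the off-diagonal part.

**Lemma 1** *Let $n_1,n_2\ge1$. Suppose that either the solution of (1) is unique, or Assumption 2 holds and $X^*$ is unique. For every $\eta>0$ below a threshold depending only on $n$, there are $\bar t,M_0>0$ with the following properties.*

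*(a) If $\beta_2=\eta$, then all sufficiently late iterates of an infinite run are $\eta$-regular.*

*(b) Let $z=z_k$ be $\eta$-regular, with $v$ as in Definition 1, and suppose $t_k\le\bar t$ and $\|z_O\|\ge M_0t_k$. Then $\delta_k\ge\|z_O\|/3$. Furthermore, there is $u=(e,f)\in\mathcal K_O$ with $\|u\|=1$ such that the following holds for each $\rho\in(0,1]$ with $\xi:=\|z_O\|/(2\sqrt\rho)\le2\eta$. The predicted point (6) is positive definite, and*
$$\pi(\hat z)=\sqrt2\,\xi\,\|e+f\|+\mathcal O(\eta^{3/2}).\tag{14}$$
*The corrected point $z^+=(X^+,Y^+)$ is $\eta$-regular, satisfies $z_O^+=\mathcal O(\eta^3)$, and*
$$X^+_{12}+Y^+_{12}=\xi^3\Phi(e,f)+\tfrac\xi2\big(h(v)_{11}e+fh(v)_{22}\big)+\mathcal O(\eta^{7/2}).\tag{15}$$

The proof is deferred to Subsection 5.1. Note that $1\le\|e+f\|\le\sqrt2$ in (14), by monotonicity.

We use the initial iterates that satisfy
$$r\in\mathcal R,\qquad \tau_0\le\bar\tau,\qquad (X_0,Y_0)\in\mathcal N(\eta^3,\tau_0),\qquad \|X_0Y_0\|\ge M\tau_0.\tag{16}$$
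They are permitted in Algorithm 1 if $\eta\le\beta_2$, since then $\eta^3\le\beta_1$ by (3).

**Proposition 3** *In the setting of Lemma 1, the set (16) has nonempty interior for all $M,\bar\tau>0$. If $M$ is large and $\bar\tau$ is small, then for each of its members $z_0$ is $\eta$-regular, and $M_0t_0\le\|(z_0)_O\|=\mathcal O(\eta^3)$.*

*Proof:* In terms of the rescaled pair $(X,Y)=z_k$, the $(1,2)$ block of $X_kY_k$ is $t_k(X_{11}Y_{12}+X_{12}Y_{22})$. The other blocks are $\mathcal O_*(\tau_k)$. Hence, for small $t_k$,
$$\|X_kY_k\|/\tau_k=\mathcal O_*(1+\|(z_k)_O\|/t_k).\tag{17}$$
This and Proposition 2(a) give the second assertion, with $v=0$.

For the first assertion, take $r$ in the interior of $\mathcal R$ and a nonzero $u=(e,f)\in\mathcal K_O$. The set $\mathcal G(t)$ contains a point $(I,\sqrt t\,u,I)+\mathcal O_*(t)$. Let $(X_0,Y_0)$ be the pair whose rescaling at level $t^2$ is this point. As $t\to0$, we have $\tau_0/t^2\to1$ and $\pi(X_0,Y_0/\tau_0)\to0$, and the residual of $(X_0,Y_0)$ divided by $\tau_0$ tends to $r$. Also, $\|X_0Y_0\|/\tau_0\to\infty$, because $e+f\neq0$. So for small $t$, (16) holds on a neighborhood of $(X_0,Y_0)$. $\square$

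**Theorem 3** *Let $X^*\ne0$ and $Y^*\ne0$, and suppose that one of the following holds:*

1. *Assumption 2 holds and $X^*$ is unique.*
2. *The problem is an SDP, $(X^*,Y^*)$ is unique, and $X^*$ or $Y^*$ has rank one.*

*Consider Algorithm 1 with the NT direction and the longest step, where $\beta_2$ is below a threshold depending only on $n$. Then every infinite run satisfies exactly one of the following:*

*(i) $X_kY_k=\mathcal O_*(\tau_k)$ for large $k$, and convergence is quadratic.*

*(ii) $c\beta_2^4\le\rho_k\le c'\beta_2^4$ for large $k$.*

*For $\eta=\beta_2$ and suitable $M,\bar\tau$, every initial iterate in (16) gives an infinite run of type (ii).*

*Proof:* Let $\eta=\beta_2$, and suppose $z_k$ satisfies the hypotheses of Lemma 1(b). As the step grows, $\xi$ increases from $\mathcal O(\eta^{3/2})$. By (14), $\pi(\hat z)<\eta$ while $\xi\le\eta/3$, and $\pi(\hat z)>\eta$ at $\xi=\eta$. The longest step therefore has $\theta:=\xi/\eta\in[1/3,1]$.

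With $(e',f'):=v/\eta$, the right hand side of (15) equals $\eta^3\Psi+\mathcal O(\eta^{7/2})$, where
$$\Psi=\theta^3\Phi(e,f)+\tfrac\theta2\big(h(e',f')_{11}e+fh(e',f')_{22}\big).$$
We show that $\Psi\ne0$. In case 1, $f=f'=0$, so $\Psi=-\frac12\theta^3ee^Te\ne0$.

In case 2, we may assume $n_1=1$, because the NT algorithm is symmetric in $X$ and $Y$. Since $\mathcal M$ is a product of two subspaces, so is $\mathcal K_O$, and Proposition 1 gives $\mathcal K_O=\mathcal L_O\times\mathcal L_O^\perp$. Thus $e,e'\in\mathcal L_O$ and $f,f'\in\mathcal L_O^\perp$ are row vectors, and
$$\Psi=\Big[\theta^3\big(\tfrac18\|f\|^2-\tfrac12\|e\|^2\big)e+\tfrac\theta4(f\bullet f')e'\Big]-\theta^3\big(\tfrac12\|f\|^2+\tfrac18\|e\|^2\big)f.$$
The square bracket is orthogonal to the last term. Hence $\Psi=0$ would force $f=0$ and then $e=0$, which is impossible.

The quantities $\theta,u,(e',f')$ and the subspace $\mathcal L_O$ range over a compact set depending only on $n$. So in both cases $\|\Psi\|$ is bounded below by a positive constant depending only on $n$. For small $\eta$, it follows that
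$$c\eta^3\le\|(z_{k+1})_O\|=\mathcal O(\eta^3).$$
Decrease $\bar t$ so that $M_0\bar t\le c\eta^3$. Then $z_{k+1}$ again satisfies the hypotheses of Lemma 1(b). Induction and the relation $\rho=\|z_O\|^2/(4\xi^2)$ give (ii). By Proposition 3, this also proves the last assertion.

By Lemma 1(a), any other infinite run has $\|(z_k)_O\|<M_0t_k$ for all large $k$. Then $X_kY_k=\mathcal O_*(\tau_k)$ by (17). For $\rho\ge K\tau_k$ with $K\ge1$, Proposition 2(c) and (6) give $\hat z-z_k=\mathcal O_*(K^{-1/2}+t_k)$. If $K$ and $k$ are large, all these points satisfy $\pi(\hat z)<\beta_2$. Hence $\rho_k\le K\tau_k$, which is (i). $\square$

Theorem 3 of [14] states that $X_kY_k=o(\sqrt{\tau_k})$ is sufficient for superlinear convergence. In the setting above, that condition can hold only if the much stronger bound in (i) holds.

**Corollary 1** *Suppose Assumption 2 holds, $X^*$ is unique, and $X^*,Y^*\neq0$. Let $\beta_1,\beta_2$ satisfy (3) for both directions, with $\beta_2$ as in Theorem 3, and use the longest step. As $\epsilon\to0$, the HKM version takes $\mathcal O_*((\ln\ln(1/\epsilon))^2)$ iterations from every initial iterate. From a nonempty open set of initial iterates, the NT version takes at least $c\ln(1/\epsilon)/\ln(1/\beta_2)$ iterations.*

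*The hypotheses hold for every strictly complementary SDP with unique $X^*$, $1\le n_1<n$ and $m=n_1(n_1+1)/2$. An example is the minimization of $C\bullet X$ subject to $\mathrm{Tr}(X)=1$ and $X\in S^n_+$, where $n\ge2$ and the smallest eigenvalue of $C$ is simple.*

*Proof:* The bounds follow from Theorems 2 and 3. For an SDP, uniqueness of $X^*$ means that the blocks $(A_i)_{11}$ span $S^{n_1}$. If $m=n_1(n_1+1)/2$, these blocks are linearly independent, which gives Assumption 2. The example has $m=n_1=1$. $\square$

We now allow all the steplengths and neighborhood sizes of Algorithm 1, as the local convergence theorems of [14] do.

**Theorem 4** *Suppose the solution of (1) is unique. Consider Algorithm 1 with the NT direction and any $\beta_1,\beta_2$ satisfying (3).*

*(a) If $X^*=0$ or $Y^*=0$, every infinite run converges quadratically.*

*(b) Otherwise, there is a nonempty open set of initial iterates from each of which some permitted steplengths give an infinite run with $\rho_k\ge c\beta_2^4$ for all $k\ge1$.*

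*Proof:* (a) There is no off-diagonal part, so $\omega=t$ in Proposition 2(c). One of the rescaled matrices $\Delta X,\Delta Y$ is then $\mathcal O_*(\tau_k)$, and the other is bounded. The result follows from (5).

(b) The second bracket in (13) has inner product $\|f^Te\|^2-\|ef^T\|^2$ with $e$, and the opposite inner product with $f$. Hence
$$\Phi(e,f)\bullet(e+f)=-\tfrac12\big(\nabla\phi(e)-\nabla\phi(-f)\big)\bullet\big(e-(-f)\big),$$
where $\phi(e):=\frac14\|e^Te\|^2$. The function $4\phi$ is the fourth power of the Schatten 4-norm, so it is strictly convex. Thus $\Phi(e,f)\ne0$ unless $e=-f$. By compactness, $\|\Phi(e,f)\|\ge c$ whenever $\|(e,f)\|=1$ and $e\bullet f\ge0$.

Let $\eta=c'\beta_2$, with $c'\le1/5$ sufficiently small, and start from (16). Suppose $z=z_k$ satisfies the hypotheses of Lemma 1(b) and $z_O=\mathcal O(\eta^3)$. This holds for $k=0$ by Proposition 3. Consider the two steps with $\xi=\eta$ and $\xi=2\eta$.

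Both steps are permitted. By (14), $\pi\le5\eta\le\beta_2$ along each of them, so $\alpha\le\alpha_{k,2}$. Also,
$$\rho\le\|z_O\|^2/(4\eta^2)=\mathcal O(\eta)\|z_O\|=\mathcal O(\eta)\,\delta_k.$$
Therefore $\alpha^2\delta_k\ge(\beta_2-\beta_1)\rho$, and $\alpha\ge\alpha_{k,1}$ by (4).

Let $s(\xi)$ denote the left hand side of (15). The terms linear in $\xi$ cancel in
$$s(2\eta)-2s(\eta)=6\eta^3\Phi(e,f)+\mathcal O(\eta^{7/2}).$$
So at least one of the two steps gives $\|z_O^+\|\ge c\eta^3$, and we take that step. With $M_0\bar t\le c\eta^3$, the hypotheses hold again for $z_{k+1}$. By induction, $\rho_k\ge c^2\eta^4/16$ for all $k\ge1$. $\square$

**Remark 1** These results do not conflict with Theorem 4 and Corollary 1 of [14], because the hypotheses there force $X^*=0$ or $Y^*=0$. Under the first condition of that theorem, $(0,Y^*)\in\mathcal M$, so $\mathrm{Diag}(0,Y^*_{22})\in\mathcal K_L$. The requirement on the initial iterate says that $\mathrm{Diag}(0,(X_0)_{22})\in\mathcal K_S$. Proposition 1 then gives $Y_{22}^*\bullet(X_0)_{22}=0$, so $n_2=0$. The second condition is symmetric. The numerical example of [14] does not meet the requirement, since its matrix $A_3-A_2$ is supported in the $(2,2)$ block and is not orthogonal to $X_0$.

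### 5.1 Proof of Lemma 1

We first expand the two Newton maps at $t=0$. Let $\Pi$ be the orthogonal projection onto $\mathcal K_S$. To a pair $(e,f)$, we associate
$$x=\begin{pmatrix}0&e\\ e^T&0\end{pmatrix},\qquad y=\begin{pmatrix}0&f\\ f^T&0\end{pmatrix},$$
$$g(e,f):=J(y^2-x^2)=\mathrm{Diag}(ff^T-ee^T,\ e^Te-f^Tf).$$
Note that $h(e,f)=x\circ y$. The maps at $t=0$ depend on the problem only through $(\mathcal K_L,\mathcal K_O)$, which ranges over a compact set. Their derivatives near $\mathbf I$ are therefore bounded in terms of $n$ alone.

**Proposition 4** *If $z\in\mathcal G(0)$ and $\zeta:=\|z-\mathbf I\|$ is small, then*
$$\mathcal P(z,0)=\Big(z_L+\mathcal O(\|z_O\|^2),\ \ \tfrac12z_O+\mathcal O(\zeta\|z_O\|),\ \ \tfrac14\Pi g(z_O)+\mathcal O(\zeta\|z_O\|^2)\Big).\tag{18}$$

*Proof:* The map $\mathcal P(z,0)-(z_L,0,0)$ vanishes when $z_O=0$. By parity and Taylor's theorem, it suffices to find its expansion to second order in $z_O$ when $z_L=z_S=I$.

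In that case $X=I+x$ and $Y=I+y$. We have $W=I+w+w'+\mathcal O(\zeta^3)$, where $WYW=X$ gives
$$w=\tfrac12(x-y),\qquad 2w'=-w^2-2w\circ y.$$
Since $J$ anticommutes with $w$ and commutes with $w'$,
$$WJW=J(I-w^2+2w')+\mathcal O(\zeta^3)=J+\tfrac12g+\mathcal O(\zeta^3),$$
where $g=g(z_O)$.

Let $(U,V)$ be the pair with parts $(I+\frac14(g-\Pi g),\frac12z_O,\frac14\Pi g)$. It satisfies (10) with $t=\sigma=0$. We can write $U=\frac12(X+J)+U'$ and $V=\frac12(Y-J)+V'$, where $U',V'=\mathcal O(\zeta^2)$ and $U'+V'=\frac14g$. Hence $U+WVW=X+\mathcal O(\zeta^3)$, and so $(U,V)=\mathcal P(z,0)+\mathcal O(\zeta^3)$. $\square$

**Proposition 5** *Let $z=(I+a,I+b)\in\mathcal G(0)$ with $\zeta:=\|z-\mathbf I\|$ small, and let $\mathcal C(z,0)=(I+a^+,I+b^+)$. Then $a^+,b^+=\mathcal O(\zeta^2)$, and*
$$a^++b^+=a\circ b-a\circ b^2+\tfrac18[a+b,[b,a]]-(a-b)\circ b^++\mathcal O(\zeta^4).\tag{19}$$

*Proof:* The corrector equation can be written as
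$$a^++Wb^+W=(X-I)\circ(I-Y^{-1})+(X\circ Y^{-1}-W^2).$$
The first term on the right is $a\circ b-a\circ b^2+\mathcal O(\zeta^4)$.

For the second term, let $\Sigma:=W^{-1/2}XW^{-1/2}=W^{1/2}YW^{1/2}$. Then
$$X\circ Y^{-1}=\tfrac12W^{1/2}(\Sigma W\Sigma^{-1}+\Sigma^{-1}W\Sigma)W^{1/2}=W^2+\tfrac12[\ln\Sigma,[\ln\Sigma,W-I]]+\mathcal O(\zeta^4).$$
Since $\ln\Sigma=\frac12(a+b)+\mathcal O(\zeta^2)$ and $W-I=\frac12(a-b)+\mathcal O(\zeta^2)$, the second term is $\frac18[a+b,[b,a]]+\mathcal O(\zeta^4)$.

The pair $(a^+,b^+)$ lies in a monotone subspace, so $a^+,b^+=\mathcal O(\zeta^2)$. Finally, $Wb^+W=b^++(a-b)\circ b^++\mathcal O(\zeta^4)$. $\square$

We can now prove the lemma. Given $\eta$, choose $\bar t$ so that the terms $\mathcal O_*(t)$ in Proposition 2 are at most $\eta^4$ for $t\le\bar t$. When applying the corrector, we may then replace $\hat z$ by the nearby point of $\mathcal G(0)$, and $t$ by $0$.

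*Regularity after a corrector step.* Suppose that
$$\hat z=\mathbf I+\mathcal O(\eta),\qquad \hat z_L=I+\mathcal O(\eta^2),\qquad \|\hat z_O\|\le\tfrac52\eta.\tag{20}$$
The block diagonal part of $a\circ b$ is $h(\hat z_O)+(\hat z_L-I)\circ(\hat z_S-I)$. So (19) gives
$$(z_L^+-I)+(z_S^+-I)=h(\hat z_O)+\mathcal O(\eta^3).$$
The two terms on the left lie in $\mathcal K_L$ and $\mathcal K_S$. Under the hypotheses of the lemma, either $\mathcal K_L=\{0\}$ or $h$ vanishes on $\mathcal K_O$. Therefore
$$z_L^+=I+\mathcal O(\eta^3),\qquad z_S^+=I+h(\hat z_O)+\mathcal O(\eta^3),\qquad z_O^+=\mathcal O(\eta^2),\tag{21}$$
and $z^+$ is $\eta$-regular.

*Part (a).* By Proposition 2(a), all late predicted points satisfy the first and third conditions in (20). Proposition 5 then gives $z_k=\mathbf I+\mathcal O(\eta^2)$ for large $k$. The second condition follows from (6), (18) and Proposition 2(b). This proves (a).

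*Part (b).* Choose $M_0$ so large that, when $\|z_O\|\ge M_0t$, the terms $\mathcal O_*(t)$ and $\mathcal O_*(t\omega)$ in Proposition 2(b) are at most $\eta^{3/2}\|z_O\|$ and $\eta^{3/2}\|z_O\|^2$ respectively. Then (18) holds for $\mathcal P(z,t)$, with $\eta^{3/2}$ in place of $\zeta$.

Let $u=(e,f):=z'_O/\|z'_O\|$, where $z'$ is given by Proposition 2(b). Then $z_O=\|z_O\|(u+\mathcal O(\eta^{3/2}))$. Let $x,y$ be the matrices associated with $u$. Up to errors $\mathcal O(\eta^{3/2}\|z_O\|)$, we have
$$\Delta X=-\mathrm{Diag}(0,X_{22})-\tfrac12\|z_O\|x,\qquad \Delta Y=-\mathrm{Diag}(Y_{11},0)-\tfrac12\|z_O\|y,$$
$$P\Delta X\Delta YP^{-1}=\tfrac12\|z_O\|\begin{pmatrix}0&0\\ (e+f)^T&0\end{pmatrix}.$$
Hence $\delta_k=\|z_O\|\big(\|e+f\|/\sqrt8+\mathcal O(\eta^{3/2})\big)\ge\|z_O\|/3$.

Substituting (18) into (6), and using $\|z_O\|/\sqrt\rho=2\xi\le4\eta$, we obtain
$$\hat z_L=I+\mathcal O(\eta^{5/2}),\qquad \hat z_O=\xi u+\mathcal O(\eta^{3/2}),\qquad \hat z_S=I+h(v)+\xi^2\Pi g(u)+\mathcal O(\eta^{5/2}).\tag{22}$$
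Write $\hat z=(I+a,I+b)$. Then $\pi(\hat z)=\|a+b\|+\mathcal O(\eta^2)$, which gives (14). Also, (20) holds, so $z^+$ is $\eta$-regular.

It remains to compute the $(1,2)$ block of (19). Since $X^*$ is unique, $(\Pi g)_{11}=g_{11}$. We also have $f(\Pi g)_{22}=fg_{22}$, because either $\Pi$ is the identity or $f=0$. By (21) and (22), the $(1,2)$ blocks of the four terms in (19) are as follows, up to $\mathcal O(\eta^{7/2})$:
$$\begin{aligned}
a\circ b:&\quad \tfrac\xi2\big(h(v)_{11}e+fh(v)_{22}\big)+\tfrac{\xi^3}2\big(ff^Te-ee^Te+fe^Te-ff^Tf\big),\\
-a\circ b^2:&\quad -\tfrac{\xi^3}2\big(ff^Te+ef^Tf\big),\\
\tfrac18[a+b,[b,a]]:&\quad \tfrac{\xi^3}8\big(2ef^Te-ee^Tf-fe^Te+ff^Te-2fe^Tf+ef^Tf\big),\\
-(a-b)\circ b^+:&\quad -\tfrac{\xi^3}4\big(ef^T+fe^T\big)(e-f).
\end{aligned}$$
Their sum is (15). In particular, $X^+_{12}+Y^+_{12}=\mathcal O(\eta^3)$. Since $z^+_O$ is within $\mathcal O(\eta^4)$ of the monotone subspace $\mathcal K_O$, we have $z_O^+=\mathcal O(\eta^3)$. This completes the proof of Lemma 1. $\square$

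## 6 Conclusion

Although the NT and HKM directions satisfy the same known sufficient conditions for superlinear convergence, their local behavior in Algorithm 1 can differ greatly. With the longest step, an LSDFP of order two separates exact termination from linear convergence. In a small neighborhood, the problems of Corollary 1 separate $(\ln\ln(1/\epsilon))^2$ iterations from $\ln(1/\epsilon)$ iterations. Among uniquely solvable, strictly complementary SDLCPs, a superlinear guarantee for the NT direction that covers all initial iterates and steplengths is available exactly when $X^*=0$ or $Y^*=0$. We have not determined whether Theorem 3 holds for all $\beta_2<1/2$, or whether the bound in Theorem 2 is sharp.

## Appendix

The two estimates below are of a standard kind; compare [3, 7, 11]. In both, $\mathcal G$ is as in Fact 1, and $(X,Y)\in\mathcal G$ is positive definite with $\pi(X,Y)\le\beta$.

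**Claim 1** *If $\beta<1$ and the center of $\mathcal G$ is $(I,I)$, then the eigenvalues of $X$ and $Y$ lie in $[1-\beta,1/(1-\beta)]$, and $\|X-I\|,\|Y-I\|\le\beta/(1-\beta)$. Any other center is reduced to this case by a congruence.*

*Proof:* Write $Y=X^{-1/2}(I+R)X^{-1/2}$ with $\|R\|\le\beta$. Let $s^2:=\sum_i(\lambda_i-1)^2/\lambda_i$, where the $\lambda_i$ are the eigenvalues of $X$. By monotonicity,
$$0\le(X-I)\bullet(Y-I)=-s^2+(I-X^{-1})\bullet R\le-s^2+\beta s/\sqrt{\lambda_{\min}}.$$
Thus $|1-\lambda_{\min}|\le s\sqrt{\lambda_{\min}}\le\beta$. It follows that $s^2\le\beta^2/(1-\beta)$, and hence $\lambda_{\max}\le1/(1-\beta)$. Finally, $\|X-I\|\le s\sqrt{\lambda_{\max}}\le\beta/(1-\beta)$. The same argument applies to $Y$. $\square$

**Claim 2** *Let $\beta<1/2$, and let $(X^+,Y^+)\in\mathcal G$ solve $X^++\mathcal E(Y^+)=X+Y^{-1}$ for the HKM direction. Then $(X^+,Y^+)$ is positive definite, and*
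$$\|Y^{-1/2}(Y^+-Y)Y^{-1/2}\|\le\frac\beta{1-\beta},\qquad \pi(X^+,Y^+)\le\frac{\beta^2}{2(1-\beta)^2}.$$

*Proof:* By a congruence, assume that $Y=I$ and $X=I+R$ with $\|R\|\le\beta$. The step satisfies $\Delta X+\Delta Y=-R-R\circ\Delta Y$. With $d:=\|(\Delta X,\Delta Y)\|$, monotonicity gives $d\le\beta+\beta d$. So $d\le\beta/(1-\beta)<1$, and $Y^+\in S^n_{++}$.

Next, $X^+\circ Y^+=I+\Delta X\circ\Delta Y$, where $\|\Delta X\circ\Delta Y\|\le d^2/2<1$. Hence $X^+\in S^n_{++}$ by Lyapunov's theorem. Finally,
$$\pi(X^+,Y^+)^2=\mathrm{Tr}\big((X^+Y^+-I)^2\big)\le\|X^+\circ Y^+-I\|^2\le d^4/4.\qquad\square$$
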